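\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\calclayout

\newtheorem*{theorem*}{Theorem}
\newtheorem*{lemma*}{Lemma}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\cX}{\mathcal{X}}

\title{A note on shifting distributions via the Metropolis rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Given i.i.d.\ samples $X_1,X_2,\ldots$ from $P$, we want to pick an index $I$
so that $X_I$ has a prescribed law $Q$ and $\E[\log I]$ is small.
Yehudayoff proved that the optimal cost lies between
$\frac12\max\{D(Q\|P),\|Q-P\|_1\}$ and $D(Q\|P)+1.45\|Q-P\|_1$.
This note gives a short and elementary proof of his theorem, without Poisson processes.
For the upper bound, we apply the Metropolis rule to the samples from right to left,
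and pick the last sample accepted.
Both lower bounds come from one telescoping sum.
\end{abstract}

\maketitle

\section{Introduction}

Turning samples from one distribution into a sample from another is a classical task,
going back to von Neumann's rejection sampling~\cite{vN51}.
We consider the version introduced by
Harsha, Jain, McAllester and Radhakrishnan~\cite{HJMR07}.
Its motivation is communication: if Alice and Bob share a list of samples,
then Alice can hand Bob a sample from a distribution that only she knows
by sending him a position in the list.
For recent work on this communication problem, see~\cite{HALF26,Li26}.

Let $P,Q$ be distributions on a finite set $\cX$,
and let $X_1,X_2,\ldots$ be independent with law $P$.
A $P$ to $Q$ \emph{simulator} is a random index $I\in\{1,2,\ldots\}$ with $X_I\sim Q$.
It may depend on the whole sequence and on extra randomness.
Its \emph{cost} is $\E[\log I]$.
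Throughout, $\log=\log_2$ and $D(Q\|P)=\sum_x Q(x)\log\frac{Q(x)}{P(x)}$.
We give a new proof of the following result.

\begin{theorem*}[Yehudayoff~\cite{Yeh26}]
If $D(Q\|P)<\infty$, then some $P$ to $Q$ simulator $I$ satisfies
\[\E[\log I]\le D(Q\|P)+1.45\|Q-P\|_1 .\]
Every $P$ to $Q$ simulator $I$ satisfies
\[\E[\log I]\ge \frac12\max\{D(Q\|P),\|Q-P\|_1\}.\]
If $D(Q\|P)=\infty$, then no simulator exists.
\end{theorem*}

A cost of $D(Q\|P)+O(1)$ was achieved in~\cite{HJMR07},
and Li~\cite{Li24} obtained $D(Q\|P)+1$.
The point of the upper bound above is that its error term vanishes as $Q$ approaches $P$.
The proof in~\cite{Yeh26} uses the Poisson race of
Maddison~\cite{Mad16} and of Li and El Gamal~\cite{LEG18}.
It needs the marking, dilation and superposition of Poisson processes,
as well as their conditional law given the first arrival time.
One can shorten it by quoting Li and Anantharam's formula for the law of the winning
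index~\cite{LA21} (see~\cite[Lemma~2]{Li24}), but the Poisson analysis then moves into
the proof of that formula.

Here the only probabilistic tools are independence and the symmetry of $\min\{s,t\}$.
They yield one identity, which shows that the simulator is correct
and also gives the law of $I$.
We then apply Jensen's inequality conditionally on $X_I$, as in~\cite{Li24,Yeh26}.

The ingredients of the simulator are classical.
The chain is the Metropolis--Hastings chain with independent proposals~\cite{MRRTT53,Has70},
whose holding times are well known to be geometric (see, e.g.,~\cite{DR11}).
It is made exact by Propp and Wilson's coupling from the past~\cite{PW96},
which was applied to this chain by Murdoch and Green~\cite{MG98}
and by Corcoran and Tweedie~\cite{CT02}.
Flamich~\cite{Fla25} asked whether Markov chains can be used to encode samples,
and suggested coupling from the past as a starting point.
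The function $m$ below appears, as the integral of the ``width function'',
in the work of Goc and Flamich~\cite{GF24}.
What appears to be new is the use of the age of the chain's state as the simulator,
and the bound on its cost.

The lower bounds start, as in~\cite{Yeh26}, from the fact that $\Pr[X_I=x,I=i]\le P(x)$.
There the two bounds have separate proofs, and the divergence bound goes through
an extremal distribution, an estimate on factorials and an interpolation between integers.
Here they are two cases of one inequality for convex functions.
For other divergence bounds on sampling by selection, see~\cite{LV18,BP23}.

The idea of the simulator is as follows.
Walk along the samples from right to left, holding one of them in hand.
At each position, the Metropolis rule decides whether to trade the sample in hand
for the one lying there.
The walk is infinitely long, so the sample held at the end has law exactly $Q$.
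Its index is the time it has spent in hand.
The rule favors a point $x$ by holding it for a time of roughly $Q(x)/P(x)$,
and the average logarithm of this ratio is $D(Q\|P)$.

\section{The Metropolis rule}

If $D(Q\|P)=\infty$, then some $x$ has $Q(x)>0=P(x)$.
Almost surely this $x$ is never sampled, so no simulator exists.
From now on we assume $D(Q\|P)<\infty$, remove from $\cX$ the points with $P(x)=0$,
and write
\[R(x):=\frac{Q(x)}{P(x)},\qquad m(t):=\sum_x P(x)\min\{t,R(x)\}.\]

A \emph{state} is a point $z$ with $Q(z)>0$.
A \emph{step} from $z$ uses a sample $X\sim P$ and an independent $U$,
uniform in $(0,1)$.
If $U R(z)\le R(X)$, the step \emph{accepts} and moves to $X$, which is then a state too.
Otherwise it stays at $z$.
The probability of accepting is
\[a(z):=\sum_x P(x)\min\Big\{1,\frac{R(x)}{R(z)}\Big\}=\frac{m(R(z))}{R(z)}>0 .\]

We use two properties of this rule.
First, \emph{a step preserves $Q$}.
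Indeed, for a step from $Z\sim Q$, with $Z$ independent of $(X,U)$,
\[\Pr[Z=z,\ X=x,\ \text{accept}]=P(z)P(x)\min\{R(z),R(x)\}.\]
This is symmetric in $z$ and $x$, so replacing $Z$ by $X$ upon acceptance
does not change its law.

Second, \emph{a step can erase the past}.
Fix a point $x^*$ that maximizes $R$.
If $X=x^*$, then the step accepts and moves to $x^*$, from every state.

\section{The simulator}

\subsection{A walk from right to left}

Let $U_1,U_2,\ldots$ be uniform in $(0,1)$, independent of each other and of the samples.
Call the step that uses $(X_i,U_i)$ step $i$.
Almost surely, $X_i=x^*$ for infinitely many $i$.
Set $Z_i=x^*$ at these positions, and fill in the other positions from right to left
by the rule
\[\text{step $i$ takes $Z_{i+1}$ to $Z_i$.}\]
Since $x^*$ is always accepted, this rule holds for all $i\ge1$.
Define
\[I:=\min\{i:\text{step $i$ accepts}\}.\]
Steps $I-1,\ldots,1$ do not move, so $X_I=Z_I=\cdots=Z_1$.

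\begin{lemma*}
For every state $x$ and every integer $k\ge0$,
\begin{equation}\label{eq:law}
\Pr[X_I=x,\ I>k]=Q(x)\,(1-a(x))^k .
\end{equation}
In particular, taking $k=0$ shows that $I$ is a simulator.
\end{lemma*}

\begin{proof}
We first check that $Z_i\sim Q$ for each $i$.
For $n\ge i$, apply steps $n,n-1,\ldots,i$ to an independent sample from $Q$.
The result has law $Q$, and it equals $Z_i$ whenever $x^*$ occurs among $X_i,\ldots,X_n$.
The probability of this tends to $1$ as $n\to\infty$, so $Z_i\sim Q$.

The event in~\eqref{eq:law} occurs exactly when $Z_{k+1}=x$
and $U_iR(x)>R(X_i)$ for $i=1,\ldots,k$.
These $k+1$ conditions are independent,
because $Z_{k+1}$ depends only on the pairs $(X_i,U_i)$ with $i>k$.
The first has probability $Q(x)$, and each of the others has probability $1-a(x)$.
\end{proof}

\subsection{Upper bound on cost}

Summing~\eqref{eq:law} over $k$ gives
\[\E[I\mid X_I=x]=\frac1{a(x)}=\frac{R(x)}{m(R(x))}.\]
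By Jensen's inequality, therefore,
\begin{equation}\label{eq:jensen}
\E[\log I]\le D(Q\|P)+\frac{1}{\ln2}\E_{x\sim Q}\ln\frac1{m(R(x))}.
\end{equation}
The function
\[m(t)=Q(R\le t)+t\,P(R>t)\]
is continuous and piecewise linear, with slope $P(R>t)$.
It is positive for $t>0$ and equals $1$ for large $t$. Hence
\[\E_{x\sim Q}\ln\frac1{m(R(x))}
=\E_{x\sim Q}\int_{R(x)}^\infty\frac{m'(t)}{m(t)}\,dt
=\int_0^\infty\frac{Q(R\le t)\,P(R>t)}{m(t)}\,dt .\]
Since $m(t)\ge tP(R>t)$, the last integrand is at most $Q(R\le t)/t\le P(R\le t)$.
Since $m(t)\ge Q(R\le t)$, it is also at most $P(R>t)$.
So the integral is at most
\[\int_0^1P(R\le t)\,dt+\int_1^\infty P(R>t)\,dt
=\sum_xP(x)\,|R(x)-1|=\|Q-P\|_1 .\]
As $1/\ln2<1.45$, the upper bound follows from~\eqref{eq:jensen}.

\section{Lower bounds}

Now let $I$ be an arbitrary simulator.

\begin{lemma*}
If $f:[0,\infty)\to\R$ is continuous and convex, with $f(0)=f(1)=0$, then
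\[\sum_xP(x)f(R(x))\le\E[f(I)-f(I-1)].\]
\end{lemma*}

\begin{proof}
Fix $x$, and let $r_i:=\Pr[X_I=x,\ I\le i]/P(x)$.
This sequence rises from $r_0=0$ to the limit $R(x)$.
Its increments $\Pr[X_i=x,\ I=i]/P(x)$ are at most $1$, so $r_i\le i$ for all $i$.
The slope of a chord of $f$ can only grow when its endpoints move to the right, so
\[f(r_i)-f(r_{i-1})\le(r_i-r_{i-1})\big(f(i)-f(i-1)\big).\]
The right side is nonnegative, and the left side telescopes.
Multiplying by $P(x)$ and summing over $i$ gives
\[P(x)f(R(x))\le\sum_{i\ge1}\Pr[X_I=x,\ I=i]\,\big(f(i)-f(i-1)\big).\]
Now sum over $x$.
\end{proof}

\subsection{Total variation bound}

Take $f(t)=\max\{t-1,0\}$.
The increment $f(i)-f(i-1)$ is $0$ for $i=1$ and $1$ for $i\ge2$, so it is at most $\log i$.
By the lemma,
\[\frac12\|Q-P\|_1=\sum_xP(x)f(R(x))\le\E[\log I].\]

\subsection{Divergence bound}

Take $f(t)=t\log t$, with $f(0)=0$.
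The increment is again $0$ for $i=1$. For $i\ge2$ it is
\[f(i)-f(i-1)=\log i+\log\Big[\Big(1+\frac1{i-1}\Big)^{i-1}\Big]\le2\log i,\]
because the quantity in square brackets equals $2$ for $i=2$ and is always less than $e<3$.
By the lemma,
\[D(Q\|P)=\sum_xP(x)f(R(x))\le2\E[\log I].\]
This completes the proof of the theorem.

\begin{remark}
The same lemma removes the factor $2$, at the price of a total variation term.
The function $f(t)=\int_0^t\max\{\log s,0\}\,ds$ satisfies
$f(i)-f(i-1)\le\log i$ and $f(t)\ge t\log t-\max\{t-1,0\}/\ln2$.
So every simulator has cost at least $D(Q\|P)-0.73\|Q-P\|_1$.
\end{remark}

\end{document}
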